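\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dl}[1]{\mathcal{#1}}
\newcommand{\alc}{\dl{ALC}}
\newcommand{\calc}{\mathsf{G}}
\newcommand{\univ}{\mathsf{U}}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\imp}{\sqsubseteq}
\newcommand{\eq}{\approx}
\newcommand{\To}{\;\Rightarrow\;}
\newcommand{\alt}{\;\big|\;}
\newcommand{\cl}{{:}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\V}{\mathfrak{V}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tp}{\mathrm{tp}}

\title{Bounded Completeness of Sequent Systems\\ for Description Logics from $\alc$ to $\dl{SROIQ}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
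We give a quantitative completeness theorem for the cut-free sequent systems of Lyon and Karge, after correcting a rule that makes the published systems incomplete. For each of eighty description logics from $\alc$ to $\dl{SROIQ}$, under the usual simplicity and regularity conditions, every valid sequent has a proof of $k$-fold exponential height and $(k+1)$-fold exponential tree size. Neither number of exponentials can be lowered. Here $k$ is $1$, plus one for each of three features: inverse roles, complex role inclusions, and the combination of inverse roles, nominals and number restrictions. In particular, smallest proofs for $\dl{SROIQ}$ have five-fold exponential tree size in the worst case.
\end{abstract}

\section{Introduction}

A knowledge base written in a description logic (DL) usually entails much more than it states. A proof system certifies such entailments, and its proofs can serve as input to further constructions, such as explanations or interpolants. For these purposes one needs to know how large a proof may have to be, and not only that one exists.

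Lyon and Karge~\cite{LK22} proposed a uniform family of cut-free sequent systems, in the style of~\cite{NP11}, for $\alc$ and its extensions up to and beyond $\dl{SROIQ}$. Their main theorem states soundness and completeness. It gives no bound on proofs, and they leave complexity and proof search open. The completeness theorem for their later $\dl{RIQ}$ calculi~\cite{LK24} is also qualitative. Bounds are known for tableau and hypertableau algorithms~\cite{DM00,HST00,HS07,MSH09,NG14}. These use devices that the sequent systems lack, such as caching, integer programming, or rules that guess concepts, nominals or equalities. Proof sizes have also been studied for other DL formalisms~\cite{ABBKK20}; for instance, chase-like proofs for Horn-$\alc$ can be of doubly exponential size~\cite{ABKK22}. We know of no matching upper and lower bounds for the sequent systems of~\cite{LK22}.

This paper supplies such bounds. We first observe that the published left rule for concept inclusions is too weak, so that both completeness and the cut-elimination conjecture of~\cite{LK22} fail as printed. The repair is routine (Theorem~\ref{thm:complete}). Our main result (Theorem~\ref{thm:main}) determines the exact number of exponentials in the worst-case height and tree size of smallest proofs in the repaired systems. It assumes the usual simplicity and regularity conditions on roles, and it gives the following values.

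\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{base $\alc$ to $\dl{SH}$} & \multicolumn{2}{c}{base $\dl{SR}$}\\
 & height & size & height & size\\ \hline
without $\dl I$ (e.g.\ $\alc$, $\dl{SHOQ}$) & 1 & 2 & 2 & 3\\
with $\dl I$, but not $\dl{OIN}$ or $\dl{OIQ}$ (e.g.\ $\dl{SHIQ}$, $\dl{SHOIF}$) & 2 & 3 & 3 & 4\\
with $\dl{OIN}$ or $\dl{OIQ}$ & 3 & 4 & 4 & 5
\end{tabular}
\end{center}

The lower bounds are unconditional and concern all proofs, however they are found. The table cannot be read off from the complexity of reasoning: $\alc$ and $\dl{ALCI}$ are both \textsc{ExpTime}-complete~\cite{BHLS17}, but lie in different rows. It also separates functionality from number restrictions.

Section~\ref{sec:dl} fixes the logics. Section~\ref{sec:seq} presents the calculi and states the theorems, and Section~\ref{sec:concl} concludes. Full proofs are in the appendix.

\section{Description Logics}\label{sec:dl}

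\subsection{Preliminaries and $\alc$}

We use concept names $C,D,E$, role names $r,s$, and individuals $a,b,c$. The concepts of $\alc$ are given by
\[
P ::= C \mid \bot \mid \top \mid \neg P \mid P\sqcup P \mid P\sqcap P \mid \exists r.P \mid \forall r.P .
\]
Its formulae are concept assertions $a\cl P$, role atoms $r(a,b)$, and general concept inclusions (GCIs) $P\imp Q$. Interpretations $\I=(\Delta^\I,\cdot^\I)$ and satisfaction are as usual~\cite{BHLS17}, with no unique name assumption. We put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

\subsection{Extensions of $\alc$}

The letter $\dl O$ adds nominals $\{a\}$, and $\dl I$ adds inverse roles $r^-$, with $(r^-)^-=r$. The letter $\dl Q$ adds the number restrictions $(\leqslant m\,r.P)$ and $(\geqslant m\,r.P)$, and $\dl N$ adds those with $P=\top$. Numbers are written in binary.

A \emph{role axiom} is a role inclusion $w\imp r$, where $w=r_1\circ\dots\circ r_l$ and $l\ge1$, or a \emph{role relational axiom} (RRA)~\cite{LK22}. An RRA $\nm{Rel}$ abbreviates a sentence
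\[
\forall\vec a\,(F_1\wedge\dots\wedge F_m\to G_1\vee\dots\vee G_l)
\]
in which the $F_i$ and $G_j$ are role atoms or equalities over $\vec a$. Examples are transitivity $\nm{Trans}(r)$, reflexivity $\nm{Refl}(r)$, irreflexivity $\nm{Irr}(r)$, asymmetry $\nm{Asy}(r)$, disjointness $\nm{Dis}(r,s)$, and functionality $\nm{Funct}(r)$. The letter $\dl S$ allows transitivity, $\dl H$ allows inclusions $s\imp r$, and $\dl F$ allows functionality. The prefix $\dl{SR}$ allows all role inclusions and the first five of these RRAs.

\begin{definition}[The Logics and Their Ranks]\label{def:rank}
We consider the $80$ logics obtained from one of the bases $\alc$, $\dl{ALCH}$, $\dl S$, $\dl{SH}$, $\dl{SR}$ by optionally adding $\dl O$, optionally adding $\dl I$, and adding at most one of $\dl F,\dl N,\dl Q$. The \emph{rank} of such a logic $\dl L$ is $1$ plus the number of true statements among the following:
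\begin{itemize}
\item $\dl L$ has $\dl I$;
\item $\dl L$ has $\dl O$, $\dl I$, and one of $\dl N,\dl Q$;
\item $\dl L$ has base $\dl{SR}$.
\end{itemize}
\end{definition}

Each logic may also be given the universal role $\univ$, concepts $\exists r.\nm{Self}$, formulae $a\eq b$, $a\not\eq b$, $\neg r(a,b)$, and the axioms $\nm{Refl}$, $\nm{Irr}$, $\nm{Asy}$, $\nm{Dis}$. Our upper bounds allow all of these, and our lower bounds need none.

Fix a finite set of role axioms, reading $\nm{Trans}(r)$ as $r\circ r\imp r$. Let $L(r)$ be the set of words obtained from $r$ by repeatedly replacing a letter $s$ with a word $w$, where $w\imp s$ is an axiom or the inverse of one. A role $r\ne\univ$ is \emph{simple} if all words in $L(r)$ have length one. The set is \emph{regular} if there is a strict order $\prec$ on role names such that each inclusion has a role name $r$ on the right and one of $r\circ r$, $r^-$, $w$, $r\circ w$, $w\circ r$ on the left, with all names in $w$ being $\prec r$.

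We use the following result of~\cite{HS04,HKS06}: for a regular set of length $n$, each $L(r)$ is accepted by a nondeterministic finite automaton with $2^{\poly(n)}$ states. For the other four bases, $\poly(n)$ states suffice. Indeed, $L(r)$ then consists of the subroles of $r$ and, for each transitive subrole $t$ of $r$, the non-empty words over the subroles of $t$.

\section{Sequent Systems}\label{sec:seq}

A \emph{sequent} $\Gamma\vdash\Delta$ is a pair of finite multisets of formulae. An interpretation \emph{falsifies} it if it satisfies every formula in $\Gamma$ and none in $\Delta$. The sequent is \emph{valid} if no interpretation falsifies it. We write $+X$ for a formula $X$ in the antecedent $\Gamma$ and $-X$ for one in the consequent $\Delta$. Formulae $w(a,b)$ with $w$ a composition occur inside proofs only.

Proofs are finite trees. The \emph{height} of a proof is the number of sequents on a longest branch, and its \emph{size} is the total number of sequents.

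\subsection{The System $\calc$}

Figure~\ref{fig:rules} lists the rules bottom-up. A line $\Phi\Rightarrow\Psi_1\mid\dots\mid\Psi_l$ stands for a rule whose conclusion contains the \emph{principal} formulae $\Phi$ and whose $i$-th premise adds the \emph{alternative} $\Psi_i$. A rule with $l=0$ closes the branch. The context is copied to every premise. Principal formulae may coincide, which is the effect of the closure condition in~\cite{LK22,NP11}. The system for a particular logic consists of the rules for its language, together with the equality rules whenever equalities can occur. We write $\calc$ for any of these systems.

\begin{figure}[t]
\small
\noindent\textbf{Initial sequents} contain both $+X$ and $-X$, with $X$ of the form $a\cl C$, $r(a,b)$ or $a\eq b$, or they contain one of $+a\cl\bot$, $-a\cl\top$, $-a\eq a$, $-a\cl\{a\}$, $-\univ(a,b)$.

\medskip
\noindent\textbf{Decomposing rules} (the principal formula is deleted).
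\[
\begin{array}{ll}
+a\cl P\sqcap Q\To +a\cl P,\ +a\cl Q \qquad & -a\cl P\sqcap Q\To -a\cl P\alt -a\cl Q\\[2pt]
-a\cl P\sqcup Q\To -a\cl P,\ -a\cl Q & +a\cl P\sqcup Q\To +a\cl P\alt +a\cl Q\\[2pt]
\pm a\cl\neg P\To \mp a\cl P & \pm a\cl\exists r.\nm{Self}\To \pm r(a,a)\\[2pt]
\pm\neg r(a,b)\To\mp r(a,b) & \pm a\not\eq b\To\mp a\eq b
\end{array}
\]
\textbf{Generating rules} (the principal formula is deleted; $b,b',b_i$ and the individuals of the $F_i,G_j$ are distinct and fresh).
\[
\begin{array}{ll}
+a\cl\exists r.P\To +r(a,b),\ +b\cl P & -a\cl\forall r.P\To +r(a,b),\ -b\cl P\\[2pt]
-(P\imp Q)\To +b\cl P,\ -b\cl Q & -(w\imp r)\To +w(b,b'),\ -r(b,b')\\[2pt]
+(r\circ w)(a,c)\To +r(a,b),\ +w(b,c)\quad & -\nm{Rel}\To +F_1,\dots,+F_m,\ -G_1,\dots,-G_l\\[2pt]
\multicolumn{2}{l}{+a\cl(\geqslant m\,r.P)\ \text{ or }\ {-a}\cl(\leqslant m{-}1\,r.P)}\\
\multicolumn{2}{l}{\qquad\To +r(a,b_i),\ +b_i\cl P\ \ (1\le i\le m),\quad -b_i\eq b_j\ \ (1\le i<j\le m)}
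\end{array}
\]
\textbf{Retaining rules} (the principal formulae are kept).
\[
\begin{array}{ll}
+a\cl\forall r.P,\ +r(a,b)\To +b\cl P & -a\cl\exists r.P,\ +r(a,b)\To -b\cl P\\[2pt]
+(P\imp Q)\To -a\cl P\alt +a\cl Q & +(w\imp r)\To -w(a,b)\alt +r(a,b)\\[2pt]
-(r\circ w)(a,c)\To -r(a,b)\alt -w(b,c)\quad & +\nm{Rel},\ +F_1,\dots,+F_m\To +G_1\alt\cdots\alt +G_l\\[2pt]
\pm a\cl\{b\}\To\pm a\eq b & \pm r(a,b)\To\pm r^-(b,a)\\[2pt]
+a\eq b,\ +a\eq c\To +b\eq c & +a\eq b,\ +X\To +X'\\[2pt]
\multicolumn{2}{l}{\big({+a}\cl(\leqslant m{-}1\,r.P)\ \text{ or }\ {-a}\cl(\geqslant m\,r.P)\big),\ +r(a,b_1),\dots,+r(a,b_m)}\\
\multicolumn{2}{l}{\qquad\To \text{one alternative } {-b_i}\cl P \text{ for each } i, \text{ and one alternative } {+b_i}\eq b_j \text{ for each } i<j}\\[2pt]
\multicolumn{2}{l}{\To +a\cl\top\qquad \To -a\cl\bot\qquad \To +a\eq a\qquad \To +a\cl\{a\}\qquad \To +\univ(a,b)}
\end{array}
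\]
\caption{The system $\calc$. In the replacement rule, $X'$ results from $X$ by replacing some occurrences of $a$ with $b$.}
\label{fig:rules}
\end{figure}

These are the systems of~\cite{LK22} with one substantial change. The left rule for GCIs printed there is
\[
+(P\imp Q),\ +a\cl P\To +a\cl Q ,
\]
and we use instead the two-premise rule familiar from tableaux.

\begin{example}
The sequent $C\sqcap D\imp E,\ a\cl C,\ a\cl D\vdash a\cl E$ is valid. In the system $\mathsf{G3}\alc$ of~\cite{LK22}, only the rules adding $+b\cl\top$ or $-b\cl\bot$ apply to it. They enable no other rule and never produce an initial sequent, so the sequent is not derivable. It does have a derivation with one cut on $a\cl C\sqcap D$. Hence the printed system is incomplete, and cuts on concept assertions cannot be eliminated from it.
\end{example}

There are three minor points. We take the right rule for $\geqslant$, whose equality premises are misprinted in~\cite{LK22}, to be the dual of the left rule for $\leqslant$. We let replacement act on selected occurrences. Finally, we treat unqualified number restrictions as the case $P=\top$.

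\begin{theorem}\label{thm:complete}
For every choice of constructors and RRAs, a sequent is derivable in $\calc$ iff it is valid. Consequently, cut is admissible.
\end{theorem}

\begin{proof}
This is the usual extraction of a counter-model from failed proof search; see Appendix~\ref{app:branches}.
\end{proof}

\subsection{Bounds for $\alc$ and Its Extensions}

No computable bound on height holds in the generality of Theorem~\ref{thm:complete}. Up to renaming, a sequent is the conclusion of only finitely many rule instances, so such a bound would decide validity. But validity is undecidable already for $\dl{SHN}$ when arbitrary roles may be counted~\cite{HST00}. We therefore impose the customary conditions.

\begin{definition}[Standard Sequent]
Let $\dl L$ be a logic from Definition~\ref{def:rank}. An $\dl L$-sequent is \emph{standard} if $\univ$ occurs in no role axiom and, with respect to the role axioms in its antecedent:
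\begin{itemize}
\item the roles in number restrictions, $\nm{Self}$, $\nm{Irr}$, $\nm{Asy}$, $\nm{Dis}$ and $\nm{Funct}$ are simple;
\item if the base is $\dl{SR}$, then these role axioms form a regular set.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\dl L$ be a logic from Definition~\ref{def:rank}, and let $k$ be its rank.
\begin{itemize}
\item[(i)] There is a polynomial $p$ such that a standard $\dl L$-sequent of length $n$ is valid iff it has a proof in $\calc$ of height at most $\exp_k(p(n))$ and size at most $\exp_{k+1}(p(n))$.
\item[(ii)] For each $n\ge2$ there is a valid standard $\dl L$-sequent of length $O(n^2)$ all of whose proofs in $\calc$ have height at least $\exp_k(n-1)$ and size at least $\exp_{k+1}(n-1)$.
\end{itemize}
\end{theorem}

\begin{proof}
We outline the argument here. Part (i) is proved in Appendices~\ref{app:local}--\ref{app:inv}, and part (ii) in Appendix~\ref{app:lower}.

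For (i), we give terminating search procedures that create few individuals on each branch. The difficulty is that a cut-free proof cannot ask whether a concept assertion or an equality holds. Such a fact may appear late and make earlier work useless. Without inverse roles, late facts force only a few restarts. With inverse roles, we isolate a finite criterion for invalidity (Lemma~\ref{lem:gap}) and bound the work needed to meet it.

For (ii), we construct long sequences of approximate counter-models, linked by homomorphisms, which every proof must traverse one at a time. Inverse roles let us enforce a depth-first traversal of a binary tree. With nominals and number restrictions, finished subtrees can be merged away, and the tree can be exponentially deeper.
\end{proof}

Several ingredients are borrowed. The automata labels come from~\cite{HS04,HKS06}, caching from~\cite{DM00}, and unravelling along pairs of types from~\cite{HST00}. Keeping the elements counted by nominals in a finite core is the idea behind the nominal rules of~\cite{HS07,MSH09} and is related to the ``kings'' of two-variable logic~\cite{GKV97}. Bounding cardinalities by means of a nominal follows~\cite{Tob00}, and the doubly exponential counter is due to Kazakov~\cite{Kaz08}.

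\section{Conclusion and Future Work}\label{sec:concl}

We have repaired the completeness theorem of~\cite{LK22} and, for standard sequents of the usual DLs, strengthened it to a bounded completeness theorem with the optimal number of exponentials. The argument also yields terminating proof search for these sequents.

The lower bounds do not depend on our having discarded the printed GCI rule. They persist if that rule is kept as well, and even if cuts on Boolean concept assertions are allowed (Lemma~\ref{lem:chain}). The height bounds also apply to proofs that share subproofs, but the lower bounds on size use that proofs are trees. We leave open the exact size of proofs with sharing, the effect of arbitrary cuts, and the question of which further RRAs admit elementary bounds.

\appendix
\section{Proofs}

\subsection{Branches and Completeness}\label{app:branches}

Initial sequents are valid. If an interpretation falsifies the conclusion of a rule, then it falsifies some premise once the fresh individuals are suitably interpreted. Hence $\calc$ is sound. Conversely, an interpretation that falsifies a premise falsifies the conclusion.

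Given a sequent, first apply exhaustively the one-premise rules for $-(P\imp Q)$, $-(w\imp r)$, $-\nm{Rel}$, $+(r\circ w)(a,c)$, $\pm\neg r(a,b)$ and $\pm a\not\eq b$. Then add $+a_0\cl\top$ for some individual $a_0$. This preserves validity and invalidity. For a standard sequent it takes linearly many steps and gives a standard sequent of linear length. Until the end of Appendix~\ref{app:inv}, we fix the resulting sequent $\Lambda$ and let $n$ be its length. The individuals of $\Lambda$, and the elements they denote, are called \emph{named}.

A \emph{label} is $+P$ or $-P$ for a subconcept $P$ of $\Lambda$. Three kinds of labels carry parameters.
\begin{itemize}
\item The \emph{boxes} $+\forall r.P$ and $-\exists r.P$ have parameters $(r,+P)$ and $(r,-P)$.
\item The \emph{demands} $+\exists r.P$ and $-\forall r.P$ have parameters $(1,r,+P)$ and $(1,r,-P)$. The demands $+(\geqslant m\,r.P)$ and $-(\leqslant m{-}1\,r.P)$ have parameters $(m,r,+P)$.
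\item The \emph{caps} $+(\leqslant m{-}1\,r.P)$ and $-(\geqslant m\,r.P)$ have parameters $(m,r,P)$.
\end{itemize}
A \emph{structure} interprets the role names and individuals of $\Lambda$ and treats labels as unary predicates. Inverse roles and $\univ$ have their usual meaning. An element $x$ is \emph{fulfilled} if, for each of its demands $(m,r,\mu)$, it has $m$ distinct $r$-successors with label $\mu$. We consider four conditions on structures.
\begin{itemize}
\item[(C1)] If $\pm a\cl P$ is in $\Lambda$, then $a$ has label $\pm P$. The role atoms and equalities in the antecedent are true, and the equalities in the consequent are false.
\item[(C2)] No element has $+\bot$, or $-\top$, or both $+C$ and $-C$. An element with a label whose main connective is $\neg$, $\sqcap$ or $\sqcup$ has the labels of some alternative of the corresponding rule. For each GCI $P\imp Q$ in the antecedent, every element has $-P$ or $+Q$. If $x$ has $+\exists r.\nm{Self}$, $-\exists r.\nm{Self}$, $+\{a\}$ or $-\{a\}$, then respectively $r(x,x)$, not $r(x,x)$, $x=a$, or $x\neq a$.
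\item[(C3)] For each cap $\lambda$ with parameters $(m,r,P)$,
\[
\textstyle\lambda(x)\wedge\bigwedge_{i=1}^m r(x,y_i)\to\bigvee_i(-P)(y_i)\vee\bigvee_{i<j}y_i=y_j .
\]
\item[(C4)] If $x$ has a box $(r,\mu)$, then all $r$-successors of $x$ have $\mu$. The role axioms in the antecedent hold, and the role atoms in the consequent are false.
\end{itemize}

\begin{lemma}\label{lem:truth}
If some structure satisfies (C1)--(C4) and all its elements are fulfilled, then $\Lambda$ is invalid.
\end{lemma}

\begin{proof}
Interpret $C$ as the set of elements with label $+C$. By induction on $P$, elements with label $+P$ belong to $P$ and elements with label $-P$ do not. For a cap $(m,r,P)$, every $r$-successor in $P$ lacks the label $-P$, so by (C3) there are fewer than $m$ of them. The other cases follow directly from (C2), (C4) and fulfilment. The GCIs in the antecedent then hold by (C2), and $\Lambda$ is falsified by (C1) and (C4).
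\end{proof}

The \emph{history} $H$ of a branch above $\Lambda$ is the set of signed formulae occurring on it. Call a rule instance \emph{pending} if all of the following hold: it is decomposing or retaining, it uses only individuals of $H$, its principal formulae are in $H$, and none of its alternatives is contained in $H$. Here we use replacement only for $X$ of the form $c\cl C$ or $r(c,c')$. A history is \emph{saturated} if the branch contains no initial sequent and no instance is pending.

A pending instance can always be applied to the top sequent. Indeed, the principal formulae of the retaining instances in use are never deleted, and a formula deleted by a decomposing rule leaves one of its alternatives in $H$. Atomic formulae are never deleted either, so a saturated history contains no pair $+X,-X$ of the kind that defines initial sequents.

To \emph{saturate} a branch is to apply pending instances until each resulting branch is closed or saturated. Every such step enlarges the history, and only $O(n\nu^2)$ signed formulae can arise over $\nu$ individuals. So saturation terminates. Our procedures will only saturate and apply generating rules, the latter at most once per signed formula on a branch. Hence
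\begin{equation}\label{eq:length}
\text{a branch with $\nu$ individuals has length $O(n\nu^2)$.}
\end{equation}

Let $H$ be saturated. By the equality rules, $+a\eq b\in H$ defines an equivalence relation on the individuals of $H$; in systems without equality we use identity. Let $\B(H)$ be the structure on the classes $[a]$ in which $r([a],[b])$ holds iff $+r(a,b)\in H$, and $[a]$ has label $\pm P$ iff $\pm a'\cl P\in H$ for some $a'\in[a]$.

\begin{lemma}\label{lem:branch}
$\B(H)$ is well defined and satisfies (C1)--(C4).
\end{lemma}

\begin{proof}
Replacement makes role atoms and formulae $+a\cl C$ independent of representatives. The rules for inverses and $\univ$ give these roles their intended meaning. As no initial sequent occurs, role atoms and equalities with sign $-$ in $H$ are false, and no class has both $+C$ and $-C$. By induction on $w$, if $-w(a,b)\in H$, then there is no $w$-path from $[a]$ to $[b]$. So the rule for $+(w\imp r)$ ensures that the inclusion holds. Each remaining requirement says that a certain rule has no pending instance.
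\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Soundness was noted above. For completeness, alternately saturate and apply the generating rules to all formulae not yet treated. If this yields no proof, then by K\H{o}nig's lemma there is a finite or infinite branch with a saturated history $H$ in which every demand has been treated. All elements of $\B(H)$ are then fulfilled, so $\Lambda$ is invalid by Lemmas~\ref{lem:truth} and~\ref{lem:branch}. Cut is admissible because it preserves validity.
\end{proof}

\subsection{Pre-models}\label{app:local}

From now on $\Lambda$ is standard. We replace (C4) with local conditions.

For each role $r\neq\univ$ over the role names of $\Lambda$, fix an automaton for $L(r)$ with initial state $q_r$ and no $\varepsilon$-transitions. Take the state sets to be disjoint, and let $\sigma$ be $n$ plus the total number of states. We can ensure
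\begin{equation}\label{eq:sigma}
\sigma\le 2^{\poly(n)}\ \text{ for base }\dl{SR},\qquad \sigma\le\poly(n)\ \text{ otherwise.}
\end{equation}
For each $r(a,b)$ in the consequent we admit the box $-\exists r.\{b\}$ and the label $-\{b\}$, even if the logic lacks nominals. Condition (C2) applies to the latter. We also admit labels $\langle q,\mu\rangle$ and $\langle\univ,\mu\rangle$, where $q$ is a state and $\mu$ is the second parameter of a box. A \emph{pre-model} is a structure that satisfies (C1)--(C3) and the following.
\begin{itemize}
\item[(P1)] For each $r(a,b)$ in the consequent, $a$ has label $-\exists r.\{b\}$.
\item[(P2)] $\lambda(x)\to\langle q_r,\mu\rangle(x)$ for each box $\lambda$ with parameters $(r,\mu)$, $r\neq\univ$;\\
$\langle q,\mu\rangle(x)\wedge s(x,y)\to\langle q',\mu\rangle(y)$ for each transition $q\xrightarrow{s}q'$;\\
$\langle q,\mu\rangle(x)\to\mu(x)$ for each final state $q$.
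\item[(P3)] $\lambda(x)\to\langle\univ,\mu\rangle(a_0)$ and $\langle\univ,\mu\rangle(a_0)\to\mu(x)$ for each box $\lambda$ with parameters $(\univ,\mu)$.
\item[(P4)] The antecedent axioms of the forms $s\imp r$, $\nm{Refl}$, $\nm{Irr}$, $\nm{Asy}$, $\nm{Dis}$, $\nm{Funct}$ hold.
\end{itemize}
We regard all these conditions as universally quantified \emph{clauses}. The body of a clause is a conjunction of atoms and its head is a possibly empty disjunction of atoms. An induced substructure of a pre-model is therefore a pre-model, provided that it contains the named elements.

\begin{lemma}\label{lem:pre}
If all elements of some pre-model are fulfilled, then $\Lambda$ is invalid.
\end{lemma}

\begin{proof}
Enlarge each role $r\neq\univ$ to the set of pairs joined by a path with a word in $L(r)$. All inclusions and transitivity axioms now hold. Simple roles do not change, because the inclusions $s\imp r$ already held. Hence (C1)--(C3), (P4) and fulfilment are preserved. The condition on boxes follows from (P2) and (P3). If $r(a,b)$ is in the consequent, then by (P1) all $r$-successors of $a$ have label $-\{b\}$, so $r(a,b)$ is false. Now apply Lemma~\ref{lem:truth}.
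\end{proof}

We add the new labels to $\B(H)$ in three steps.
\begin{enumerate}
\item For $r(a,b)$ in the consequent, give $-\exists r.\{b\}$ to $[a]$ and $-\{b\}$ to all its $r$-successors.
\item Give $\langle q,\mu\rangle$ to $y$ if there is a possibly empty path to $y$, from an element with a box $(r,\mu)$, whose word leads from $q_r$ to $q$.
\item Give $\langle\univ,\mu\rangle$ to $[a_0]$ if some element has a box $(\univ,\mu)$.
\end{enumerate}
By (C4), the ends of a path with a word in $L(r)$ are joined by an $r$-edge. Thus Lemma~\ref{lem:branch} shows that $\B(H)$ is now a pre-model.

A \emph{fact} is an expression $\lambda(x)$, $r(x,y)$ or $x=y$, where $\lambda$ is a label, $r$ is a role name, and $x,y$ are individuals. It is \emph{true} if it holds in $\B(H)$ for the current history. True facts stay true as the branch grows.

Suppose that $[x]$ has a demand $\lambda=\pm P$. To \emph{serve} $\lambda$ at the individual $x$, choose $x'\in[x]$ with $\pm x'\cl P\in H$. Apply the generating rule to this formula unless that has already been done, and saturate. The fresh individuals of that rule application are the \emph{$\lambda$-witnesses} of $x$. We make this choice only once for each pair $(x,\lambda)$. In every later $\B(H)$ the witnesses fulfil $\lambda$ at $[x]$; they remain distinct because of the formulae $-b_i\eq b_j$.

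In a structure, $x$ \emph{counts} $y$ if, for some role $r$ with $r(x,y)$, either $\nm{Funct}(r)$ is in the antecedent, or $x$ has a cap $(m,r,P)$ and $y$ lacks $-P$. The clauses for caps and functionality simply limit the number of elements counted in each of these ways. Fix $d\le2^{\poly(n)}$ such that an individual has at most $d$ witnesses in total and an element of a pre-model counts at most $d$ elements.

The procedures below begin by saturating $\Lambda$. Whenever a branch splits, the procedure continues separately on each open branch. Each procedure terminates, and it stops on an open branch only if $\Lambda$ is invalid. For valid $\Lambda$ it therefore produces a proof.

\subsection{The Upper Bound without Inverse Roles}\label{app:noinv}

\begin{lemma}\label{lem:noinv}
If $\Lambda$ is valid and the logic has no inverse roles, then $\Lambda$ has a proof satisfying~\eqref{eq:length} with at most $2^{\poly(\sigma)}$ individuals on each branch.
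\end{lemma}

\begin{proof}
Without inverse roles, every non-ground clause other than asymmetry has a \emph{main variable} $x$ with the following properties. All role atoms of the clause start at $x$. Its body mentions no labels except those of $x$ and $a_0$. If its head is non-empty, then each role atom in its body has the form $r(x,y_i)$, with a variable $y_i\neq x$ that occurs nowhere else in the body.

Let $\kappa$ be the set of all true facts about named individuals, and let $\mathfrak K$ be the structure it describes. Whenever $\kappa$ grows, we restart the procedure below on the current branch. This happens at most $\poly(\sigma)$ times, so it suffices to consider a run in which $\kappa$ is constant.

\emph{Views.} A \emph{view} is a finite set of true facts that contains $\kappa$, is closed under the laws of equality, and describes a pre-model when equal individuals are identified. Every finite set of true facts containing $\kappa$ extends to a view on the same individuals: while a clause is violated, add a true atom from its head. Such an atom exists because $\B(H)$ is a pre-model. An element of a view is \emph{unnamed} if the view does not equate it with a named individual.

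A \emph{profile} of $x$ is a set $\tau$ of true facts of the forms $\lambda(x)$ and $r(a,x)$, with $a$ named. We construct $\V(x,\tau)$ as follows. Extend $\kappa\cup\tau\cup\{x=x\}$ to a view. While $x$ has a demand in the view that this construction has not handled, serve it, add the edges and labels that make its witnesses fulfil it, and extend to a view again. This creates at most $d$ individuals. The result describes a pre-model whose named part is $\mathfrak K$ and in which $x$ is fulfilled.

\emph{Stars.} From $\V=\V(x,\tau)$ we obtain a \emph{star} $\St$ with \emph{centre} $x$. For each unnamed element $y\neq x$ of $\V$, choose a representative, let $\tau_y$ be its full profile in $\V$, and construct $\V(y,\tau_y)$. If that view equates $y$ with a named individual $a$, put $y^*=a$. For all other elements of $\V$ put $y^*=y$. Redirect each edge $r(x,y)$ to $r(x,y^*)$, and delete the elements with $y^*\neq y$. This gives $\St$.

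All facts of $\St$ are true, so $\St$ maps homomorphically to $\B(H)$. Thus its named part is $\mathfrak K$, and it satisfies all clauses with empty head. The map $y\mapsto y^*$ preserves labels: if $y^*=a$, then the labels of $y$ are true of $a$ and so are recorded in $\kappa$. The centre remains fulfilled, because the witnesses of a demand are distinct in $\B(H)$. Finally, consider a clause with non-empty head, and a match of its body in $\St$ that sends the main variable to the centre. By the shape of the body, the match lifts along $y\mapsto y^*$ to a match in $\V$. Some head atom holds there, and its image holds in $\St$. So all clauses hold at the centre of $\St$.

\emph{The procedure.} Construct a star from $\V(a,\emptyset)$ for each named element $a$. Keep also a table of stars indexed by profiles, up to renaming of their subject. Whenever a constructed star has an unnamed element $y$, other than its centre, such that $\tau_y$ has no entry, enter the star obtained from the view $\V(y,\tau_y)$ already constructed. Since $y$ was not deleted, the centre of the new star is unnamed. It also satisfies $\tau_y$. There are $2^{\poly(\sigma)}$ profiles and each star costs at most $d(d+1)$ individuals, which gives the stated bound.

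\emph{Gluing.} Suppose that the table is completed on an open branch. Starting with $\mathfrak K$, we build a structure in which every element $u$ has a star $\St_u$ and carries the labels of its centre. Named elements have their own stars. For each unnamed non-central $y$ in $\St_u$, create a child of $u$ and assign it the table entry for $\tau_y$. Give $u$ exactly the outgoing edges of the centre of $\St_u$, directed to $u$, to the named elements, and to the respective children.

A child has at least the labels of the element it stands for. Hence $u$ is fulfilled. By their shape, all clauses with a main variable hold at $u$. The ground clauses hold in $\mathfrak K$.

It remains to check asymmetry. Loops and pairs of named elements are covered by the stars and by $\mathfrak K$. The only other pairs that can have edges in both directions consist of a named element $a$ and a child $u$ of $a$. The edges from $a$ to $u$ belong to the profile indexing $\St_u$, so the edges in both directions are present in $\St_u$, where asymmetry holds. Thus Lemma~\ref{lem:pre} applies and $\Lambda$ is invalid.
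\end{proof}

\subsection{The Upper Bounds with Inverse Roles}\label{app:inv}

The \emph{type} $\tp(x,y)$ of a pair of distinct elements records their labels, their loops, and the edges between them in both directions. It determines whether $x$ counts $y$. Let $T\le2^{\poly(\sigma)}$ be the number of types, and put $D=(T+1)^2$.

For a pre-model $\B$, let $K_0(\B)$ be the set of elements with a label of the form $+\{a\}$. Let $K_{h+1}(\B)$ consist of $K_h(\B)$ and all elements counted by its members. The elements of $K_0(\B)$ are named, so
\begin{equation}\label{eq:core}
|K_T(\B)|\le M:=n(d+1)^T .
\end{equation}

\begin{lemma}\label{lem:gap}
Let $\B$ be a pre-model with subsets $B_0\subseteq\dots\subseteq B_{D+1}$. Suppose that $B_0$ contains the named elements and $K_T(\B)$, and that for each $j\le D$ the elements of $B_j$ are fulfilled within $B_{j+1}$. Then $\Lambda$ is invalid.
\end{lemma}

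\begin{proof}
Write $K_h$ for $K_h(\B)$. Let $\rho(y)$ be the least $h\le T+1$ with $y\in K_h$, or $T+2$ if there is none. For a type $t$, put
\[
m_j(t)=\max\{\rho(y)\mid y\in B_j,\ \tp(x,y)=t\text{ for some }x\neq y\text{ in }\B\},
\]
where $\max\emptyset=0$. These numbers are non-decreasing in $j$, and their sum over $t$ is at most $T(T+2)<D$. So $m_j=m_{j+1}$ for some $j\in\{1,\dots,D\}$. As there are only $T$ types, there is an $h\in\{0,\dots,T\}$ such that $m_j$ never takes the value $h+1$. Put $K=K_h$, so that $K\subseteq B_0$.

Suppose that $z\in B_{j+1}\setminus K$ and $t=\tp(x,z)$ for some $x\neq z$. Then $m_j(t)=m_{j+1}(t)\ge h+1$, and therefore $m_j(t)\ge h+2$. For every such $t$ we can thus fix a pair $(x_t,y_t)$ of type $t$ with $y_t\in B_j\setminus K_{h+1}$. In particular, $y_t$ is neither in $K$ nor counted by an element of $K$.

We extend the substructure induced by $B_j$ with trees of new elements. Each element $u\notin K$ has a \emph{template} $\bar u\in B_j$, whose labels and loops it carries; for $u\in B_j$ we put $\bar u=u$. To \emph{give $u$ a child for} $z\in B_{j+1}\setminus(K\cup\{\bar u\})$ means to create an element $v$ with $\tp(u,v)=t:=\tp(\bar u,z)$ and with template $y_t$. The construction has two rules.
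\begin{itemize}
\item Each $u\in B_j\setminus K$ gets a child for every $z\in B_{j+1}\setminus B_j$.
\item Let $v$ be a new element created with type $t$. It is joined to every $c\in K\setminus\{x_t\}$ so that $\tp(v,c)=\tp(y_t,c)$, and it gets a child for every $z\in B_{j+1}\setminus(K\cup\{x_t,y_t\})$.
\end{itemize}
There are no other edges. Parents never lie in $K$, so no pair receives two types.

We check that the result is a pre-model in which all elements are fulfilled. The ground clauses hold in $B_j$. The one-variable clauses are inherited from the templates, since no new element has a label $+\{a\}$. Every pair joined by an edge has a type realised in $\B$, so the clauses for transitions, $s\imp r$, $\nm{Asy}$ and $\nm{Dis}$ hold. For caps, functionality and fulfilment there are three cases.
\begin{itemize}
\item An element of $K$ is fulfilled within $B_1\subseteq B_j$, and it counts no new element.
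\item For $u\in B_j\setminus K$, map $B_j$ identically and each child of $u$ to its $z$.
\item For a new element $u$ created with type $t$, map $u$ to $y_t$, its parent to $x_t$, the set $K\setminus\{x_t\}$ identically, and each child to its $z$.
\end{itemize}
In the last two cases the map is injective, is defined on $u$ and on all elements joined to $u$, and preserves their types with $u$. So $u$ inherits the cap and functionality clauses from $\bar u$. The image of the map contains $B_{j+1}$, so $u$ also inherits fulfilment. Now apply Lemma~\ref{lem:pre}.
\end{proof}

For a set $R$ of individuals, let $R^{(0)}=R$, and let $R^{(j+1)}$ consist of $R^{(j)}$ and the witnesses chosen so far for its members. Put $R^*=R^{(D+1)}$. These sets only grow with the branch, and $|R^*|\le|R|(d+1)^{D+1}$. To \emph{develop} $R$ is to serve demands at individuals of $R^{(D)}$ until all their demands have witnesses. This terminates, and every individual it creates lies in $R^*$. If $R$ is developed, then the classes of the sets $R^{(j)}$ satisfy the fulfilment hypothesis of Lemma~\ref{lem:gap}. This holds both in $\B(H)$ and in its induced substructure $\B(H)|R^*$.

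\begin{lemma}\label{lem:two}
If $\Lambda$ is valid, and has no nominals or no number restrictions, then it has a proof satisfying~\eqref{eq:length} with at most $\exp_2(\poly(\sigma))$ individuals on each branch. Functionality axioms are allowed in both cases.
\end{lemma}

\begin{proof}
Let $R$ be the set of named individuals, and develop it. While $K_T(\B(H))$ has an element with no representative in $R$, add a representative and develop $R$ again. If this stops on an open branch, then $\Lambda$ is invalid by Lemma~\ref{lem:gap}.

Without nominals, $K_T(\B(H))$ is empty and nothing is added. Without number restrictions, each of its elements is reached from a named individual along a word of at most $T$ roles declared functional. Call this individual and word an \emph{address}. An address leads to at most one element. Once it leads to $[x]$, it does so for the rest of the branch, since true facts stay true. So each address causes at most one addition, and $|R|\le n+n(n+1)^T$. All individuals on the branch lie in $R^*$, which gives the bound.
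\end{proof}

With number restrictions, addresses no longer identify elements. Counted elements may merge and make room for others. This costs one more exponential.

\begin{lemma}\label{lem:three}
If $\Lambda$ is valid, then it has a proof satisfying~\eqref{eq:length} with at most $\exp_3(\poly(\sigma))$ individuals on each branch.
\end{lemma}

\begin{proof}
We keep a stack $x_1,\dots,x_m$ of individuals. Let $R_i$ consist of the named individuals and $x_1,\dots,x_i$, and let $\B_i=\B(H)|R_i^*$ for the current $H$. We maintain the following invariant: $R_m$ is developed, and for each $i<m$ the individual $x_{i+1}$ lies in $R_i^*$, and its class belongs to $K_T(\B_i)$ and has no representative in $R_i$. Initially $m=0$ and we develop $R_0$.

A \emph{phase} runs as follows. If every element of $K_T(\B_m)$ is represented in $R_m$, then we stop, and $\Lambda$ is invalid by Lemma~\ref{lem:gap}. Otherwise we push a representative $x_{m+1}\in R_m^*$ of a missing element. At this moment $x_1,\dots,x_{m+1}$ denote distinct elements of $K_T(\B(H))$, because $K_T(\B_i)\subseteq K_T(\B(H))$. So $m+1\le M$ by~\eqref{eq:core}. We then develop $R_{m+1}$.

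Let $f_i\geq 1$ be the number of true facts about individuals in $R_i^*$. It cannot decrease while $x_1,\dots,x_i$ stay on the stack. If it is unchanged, then so are $R_i^*$ and $\B_i$. If some $f_i$ with $i\le m$ has increased during the phase, take the least such $i$ and cut the stack back to $x_1,\dots,x_i$. Otherwise keep all $m+1$ entries. In both cases the invariant holds again, since the condition on an entry $x_l$ depends only on $\B_{l-1}$.

Pad the sequence $f_0,f_1,\dots$ of the current stack with zeros to length $M+1$. Every phase increases this vector lexicographically. Each $R_i^*$ has at most $\nu_0=(n+M)(d+1)^{D+1}$ members, so the entries are bounded by some $F\le\poly(\sigma)\cdot\nu_0^2$. There are thus at most $(F+1)^{M+1}$ phases, each creating at most $\nu_0$ individuals. The numbers $M$, $\nu_0$ and $F$ are at most $\exp_2(\poly(\sigma))$, and the claim follows.
\end{proof}

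\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
One direction is soundness. For the other, apply Lemma~\ref{lem:noinv}, \ref{lem:two} or~\ref{lem:three}, according to the features of $\dl L$. By~\eqref{eq:sigma}, each branch has at most $\exp_k(\poly(n))$ individuals. By~\eqref{eq:length}, the height obeys a bound of the same form. A rule instance has at most $2^{O(n)}$ premises, so the size is at most $\exp_{k+1}(\poly(n))$.
\end{proof}

\subsection{The Lower Bounds}\label{app:lower}

A concept is \emph{Boolean} if it is built from concept names, $\top$ and $\bot$ by $\neg,\sqcap,\sqcup$. It is \emph{existential} if it is built from Boolean concepts and nominals by $\sqcap$ and $\exists r$. It is \emph{tame} if it is built from existential concepts and concepts $(\leqslant m\,r.\top)$ by $\sqcap$ and $\forall r$.

We use sequents of the form $\Gamma,\delta\vdash{}$, with empty consequent. Here $\Gamma$ consists of assertions $a\cl P$ and GCIs $B\imp P$, with $B$ Boolean and $P$ tame, and of inclusions $r\circ r\imp s$. The formula $\delta$ is a GCI $B_\delta\imp Q\sqcup Q$, where $B_\delta$ is Boolean and $Q$ has the form $\exists r.\top$. Call the roles and compositions occurring in the role inclusions, and the inverses of these roles, \emph{rigid}.

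\begin{definition}[Chain]
A \emph{chain of length $N$} for $\Gamma,\delta$ consists of models $\I_0,\dots,\I_N$ of $\Gamma$ and maps $h_i:\Delta^{\I_i}\to\Delta^{\I_{i+1}}$, for $i<N$, such that:
\begin{itemize}
\item $h_i$ preserves the individuals of $\Gamma$, all concept names and all roles;
\item $h_i$ reflects all concept names and all rigid roles and compositions;
\item $h_i$ maps $B_\delta^{\I_i}$ into $Q^{\I_{i+1}}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:chain}
If there is a chain of length $N$, then every proof of $\Gamma,\delta\vdash{}$ has height at least $N$ and at least $2^N$ leaves. This remains true if the GCI rule printed in~\cite{LK22} and cuts on Boolean concept assertions are added to $\calc$.
\end{lemma}

\begin{proof}
An assignment of individuals to elements of $\I_i$ is carried by the maps to all later models. Call a formula \emph{lasting} if it is then true in $\I_j$ for every $j\geq i$. A sequent is \emph{alive at $i$} if, under some such assignment, each of its signed formulae is of one of three kinds:
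\begin{itemize}
\item[(a)] $+\delta$, or $+a\cl Q\sqcup Q$ with $a\cl B_\delta$ true in $\I_i$;
\item[(b)] $+X$ with $X$ lasting, where $X$ is a tame concept assertion, a GCI $B\imp P$ with $B$ Boolean and $P$ tame, a role inclusion of $\Gamma$, a role atom, or an equality;
\item[(c)] $-X$ with $X$ false in $\I_i$, where $X$ is a Boolean concept assertion or is $w(a,b)$ with $w$ rigid.
\end{itemize}
The end-sequent is alive at $0$, and no initial sequent is alive. The formulae $X$ in (c) stay false in later models, so all three kinds persist from $i$ to $i+1$. Role atoms, equalities and existential concept assertions are lasting as soon as they are true in $\I_i$.

Suppose that the conclusion of a rule is alive at $i$, and that the rule does not split a formula $+a\cl Q\sqcup Q$. We show that some premise is alive at $i$. New individuals are assigned arbitrarily unless stated otherwise.
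\begin{itemize}
\item For a Boolean concept, or a cut on one, follow its truth value in $\I_i$.
\item The rules for $+a\cl P\sqcap P'$ and $+a\cl\forall r.P$ yield lasting tame assertions.
\item If $+a\cl\exists r.P$ is tame, then $P$ is existential. Assign the fresh individual to a witness in $\I_i$.
\item For $+a\cl(\leqslant m\,r.\top)$, two of the $m+1$ listed successors are equal in $\I_i$. Choose the premise with that equality.
\item For a GCI $B\imp P$, including $\delta$, choose $-a\cl B$ if $a\cl B$ is false. Otherwise $+a\cl P$ is of kind (a) or (b). This also covers the printed GCI rule.
\item For $+(w\imp r)$, choose $-w(a,b)$ if $w(a,b)$ is false in $\I_i$, and $+r(a,b)$ otherwise. For $-(r\circ r)(a,c)$, one of $r(a,b)$ and $r(b,c)$ is false in $\I_i$.
\item The rules for nominals, inverses and equality, and those with no principal formula, have one premise, whose new formula is again of one of the three kinds.
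\end{itemize}
No other rule applies. If the rule does split $+a\cl Q\sqcup Q$ and $i<N$, then $a\cl Q$ is true in $\I_{i+1}$, so \emph{both} premises are alive at $i+1$. By induction on proofs, a proof of a sequent alive at $i$ has height at least $N-i$ and at least $2^{N-i}$ leaves; the case $i=N$ is trivial.
\end{proof}

\paragraph{Counters.} Fix $n\ge2$ and a role name $e$. We define a set of axioms $\mathcal Y(e)$, a Boolean concept $\nm{End}$, and a number $\ell$. Let $\oplus$ abbreviate exclusive or. Put $\nm{First}=\neg A_1\sqcap\dots\sqcap\neg A_n$, $\nm{Last}=A_1\sqcap\dots\sqcap A_n$, and $A_j'=A_j\oplus(A_1\sqcap\dots\sqcap A_{j-1})$, where the empty conjunction is $\top$. The \emph{short counter} consists of
\[
\nm{Zero}\imp\nm{First},\qquad A_j'\imp\forall e.A_j,\qquad \neg A_j'\imp\forall e.\neg A_j\qquad(1\le j\le n),
\]
with $\nm{End}=\nm{Last}$ and $\ell=2^n-1$. The \emph{long counter}, following~\cite{Kaz08}, adds the regular inclusions $e_j\circ e_j\imp e_{j+1}$ for $0\le j<n$, where $e_0=e$, and the following GCIs with concept names $X$, $Y$, $\nm{Init}$:
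\[
\begin{array}{c}
\nm{Zero}\imp\nm{Init},\qquad \nm{Init}\imp\neg X,\qquad \nm{Init}\sqcap\neg\nm{Last}\imp\forall e.\nm{Init},\\[2pt]
\nm{First}\imp Y,\qquad \neg\nm{Last}\sqcap X\sqcap Y\imp\forall e.Y,\qquad \neg\nm{Last}\sqcap\neg(X\sqcap Y)\imp\forall e.\neg Y,\\[2pt]
X\oplus Y\imp\forall e_n.X,\qquad \neg(X\oplus Y)\imp\forall e_n.\neg X .
\end{array}
\]
It has $\nm{End}=\nm{Last}\sqcap X\sqcap Y$ and $\ell=2^n2^{2^n}-1$.

The \emph{intended values} at position $c2^n+i\le\ell$, where $0\le i<2^n$, are as follows. The $A_j$ encode $i$. The name $X$ gives bit $i$ of $c$, and $Y$ says that all lower bits of $c$ are $1$. The name $\nm{Init}$ says that $c=0$, and $\nm{Zero}$ that the position is $0$. Both counters have length $O(n^2)$ and satisfy:
\begin{itemize}
\item[(Y1)] In a model of $\mathcal Y(e)$, every $e$-path of length $\ell$ that starts in $\nm{Zero}$ ends in $\nm{End}$.
\item[(Y2)] Suppose that the nodes of a graph have levels in $\{0,\dots,\ell\}$ and that each $e$-edge raises the level by one. Give each node the intended values of its level, and interpret $e_j$ as the $2^j$-fold composition of $e$. Then $\mathcal Y(e)$ holds, with $\nm{Zero}$ true exactly at level $0$ and $\nm{End}$ exactly at level $\ell$.
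\end{itemize}
Property (Y2) holds because the axioms describe binary incrementation. For (Y1), induction along the path shows that the $A_j$, $X$ and $Y$ take their intended values. The step for $X$ uses that $e_n$ contains the $2^n$-fold composition of $e$.

\paragraph{The first family: $\alc$ and $\dl{SR}$.} Let $\Gamma$ consist of $\mathcal Y(e)$, $a\cl\nm{Zero}$ and $\top\imp\neg\nm{End}$, and let $\delta$ be $\top\imp\exists e.\top\sqcup\exists e.\top$. By (Y1), $\Gamma,\delta$ has no model, so the sequent is valid. For $i<\ell$, let $\I_i$ be a path that starts at $a$ and has levels $0,\dots,i$, interpreted by (Y2). With the inclusion maps, these form a chain of length $\ell-1$.

\paragraph{The second family: $\dl{ALCI}$ and $\dl{SRI}$.} Put $Q=\exists s.\top$, and call an element \emph{finished} if it satisfies $Q$. For a Boolean concept $\nm{Leaf}$, let $\delta$ be $\nm{Node}\sqcap\nm{Leaf}\imp Q\sqcup Q$. Let $\mathcal D$ consist of $a\cl\nm{Node}\sqcap\forall s.\bot$ and
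\begin{align}
\nm{Node}\sqcap\neg\nm{Leaf}&\imp\exists e.(\nm{Node}\sqcap\nm{Left}),\tag{D1}\\
\nm{Node}\sqcap\nm{Left}&\imp\forall s.\forall s^-.\forall e^-.\exists e.(\nm{Node}\sqcap\neg\nm{Left}),\tag{D2}\\
\nm{Node}\sqcap\neg\nm{Left}&\imp\forall s.\forall s^-.\forall e^-.Q.\tag{D3}
\end{align}
In a model of $\mathcal D,\delta$, let $x\in\nm{Node}$ be unfinished. By $\delta$ it is not in $\nm{Leaf}$, so by (D1) it has a left successor in $\nm{Node}$. If that successor is finished, then (D2) gives $x$ a right successor in $\nm{Node}$, which is unfinished by (D3). Hence
\begin{equation}\label{eq:path}
\text{there is an infinite $e$-path from $a$ of unfinished elements of $\nm{Node}\sqcap\neg\nm{Leaf}$.}
\end{equation}
Take $\nm{Leaf}=\nm{End}$, and let $\Gamma$ consist of $\mathcal D$, $\mathcal Y(e)$ and $a\cl\nm{Zero}$. The sequent is valid by~\eqref{eq:path} and (Y1).

Consider the complete binary tree of depth $\ell$ with root $a$ and with $e$-edges from parents to children. List its leaves from left to right as $v_0,\dots,v_N$, where $N=2^\ell-1$. Let $\I_i$ consist of $v_0,\dots,v_i$ and their ancestors. All its elements are in $\nm{Node}$, the left children are in $\nm{Left}$, and the counter is interpreted by (Y2), with depth as level. Put an $s$-loop on each element that is not on the path from $a$ to $v_i$, and add no other $s$-edges.

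A node is thus present iff its leftmost leaf has index at most $i$, and finished iff all its leaves have index less than $i$. A present inner node has its left child present. A finished left child has its right sibling present. A finished right child has a finished parent. So (D1)--(D3) hold, and $a$ is unfinished. Every leaf of $\I_i$ is finished in $\I_{i+1}$. The inclusion maps reflect $e$-paths, because the domains are closed under ancestors. We obtain a chain of length $2^\ell-1$.

\paragraph{The third family: $\dl{ALCOIN}$ and $\dl{SROIN}$.} Keep $\mathcal D$, $Q$ and $\delta$, but let $\nm{Leaf}$ be a new concept name. The tame concept
\[
\nm{One}(r)=(\leqslant 3\,r.\top)\sqcap\exists r.(\nm{Left}\sqcap Q)\sqcap\exists r.(\neg\nm{Left}\sqcap Q)
\]
implies that there is at most one unfinished $r$-successor. With new role names $f$ and $p$, let $\Gamma$ consist of $\mathcal D$, $\mathcal Y(f)$ and
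\[
\begin{array}{c}
\nm{Zero}\imp\nm{Up},\quad \nm{Up}\sqcap\neg\nm{End}\imp\exists f.\nm{Up},\quad \nm{Up}\sqcap\nm{End}\imp\{o\},\quad \top\imp(\leqslant2\,f^-.\top),\\[3pt]
\nm{Node}\imp\exists p.\nm{Zero},\qquad \nm{Zero}\imp\nm{One}(p^-),\\[3pt]
a\cl\forall e^-.\bot,\qquad \top\imp\forall e.\nm{One}(e^-).
\end{array}
\]
Suppose that $\Gamma,\delta$ has a model. By the first line and (Y1), each element of $\nm{Zero}$ reaches $o$ in at most $\ell$ steps along $f$. Every element has at most two $f$-predecessors, so $\nm{Zero}$ is finite. By the second line, $\nm{Node}$ then has only finitely many unfinished elements. By the third line, the path in~\eqref{eq:path} has no repetition: its first repetition would give $a$ an $e$-predecessor, or give another element two unfinished $e$-predecessors. This is a contradiction, so the sequent is valid.

Put $m=2^\ell-1$ and $N=2^m-1$. Write each $i\le N$ in binary as $i_1\dots i_m$, most significant bit first, and put $i_0=0$. The model $\I_i$ has two parts.
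\begin{itemize}
\item The set $\nm{Up}$ is a complete binary tree of depth $\ell$, with $f$-edges directed towards its root $o$. Its leaves $z_0,\dots,z_m$ have level $0$, and $o$ has level $\ell$.
\item The set $\nm{Node}$ has three elements $g_j^0,g_j^1,x_j$ in each \emph{row} $j=0,\dots,m$. Each of them has a $p$-edge to $z_j$. They have level $1$ and no $f$-edges.
\end{itemize}
The counter is interpreted by (Y2). We put $a=x_0$, and let $\nm{Leaf}$ be row $m$. The set $\nm{Left}$ consists of all $g_j^0$ and those $x_j$ with $i_j=0$. The $s$-edges are loops on all $g_j^b$. For $1\le j\le m$, there are $e$-edges
\begin{itemize}
\item from both $g_{j-1}^0$ and $g_{j-1}^1$ to all three elements of row $j$;
\item from $x_{j-1}$ to $x_j$;
\item from $x_{j-1}$ to $g_j^0$, if $i_j=1$.
\end{itemize}

We check that $\I_i$ is a model of $\Gamma$. Each $g_{j-1}^b$ has both a left and a right successor. The element $x_{j-1}$ has the left successor $x_j$ if $i_j=0$, and $g_j^0$ otherwise. This gives (D1). If $x_{j-1}$ is a predecessor of the finished left element $g_j^0$, then $x_j$ is a right successor of it, which gives (D2). All $e$-predecessors of $g_j^1$ are finished, which gives (D3). The $p$-predecessors of $z_j$, and the $e$-predecessors of an element of row $j+1$, lie in row $j$ and include $g_j^0$ and $g_j^1$. So both axioms with $\nm{One}$ hold. The remaining axioms are immediate.

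For $i<N$, let $t\geq1$ be the last position with $i_t=0$. Then $i+1$ has the same bits as $i$ before position $t$, and has bit $1$ at position $t$. Define
\[
h_i(x_j)=g_j^{i_j}\quad\text{for }j\ge t,
\]
and let $h_i$ be the identity elsewhere. This map fixes $a$ and $o$, preserves and reflects concept names, and preserves $s$ and $p$. It preserves and reflects $f$ and its powers, which cover all rigid roles and compositions.

It also preserves $e$. An edge whose source is mapped to some $g_{j-1}^b$ is preserved, because $h_i$ respects rows. The edges leaving $x_{j-1}$ with $j<t$ are unchanged. The only $e$-edge leaving $x_{t-1}$ in $\I_i$ goes to $x_t$. Its image goes from $x_{t-1}$ to $g_t^0$, and this is an edge of $\I_{i+1}$.

Finally, $h_i$ maps every element of row $m$ to a finished element. We obtain a chain of length $2^{2^\ell-1}-1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
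If $\dl L$ has base $\dl{SR}$, use the long counter and put $c=2$. Otherwise use the short counter and put $c=1$. In both cases $\ell>\exp_c(n-1)$. Choose the first, second or third family according to whether $k$ is $c$, $c+1$ or $c+2$.

The chosen sequent is a valid $\dl L$-sequent of length $O(n^2)$. It is standard, since its inclusions are regular and the counted roles $e^-$, $p^-$, $f^-$ are simple. For integers $x>y\ge1$ we have $2^x-1>2^y$. Hence the respective chain lengths $\ell-1$, $2^\ell-1$ and $2^{2^\ell-1}-1$ are at least $\exp_k(n-1)$. Lemma~\ref{lem:chain} now gives both bounds.
\end{proof}

\end{document}
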